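\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\vt}{\vartheta}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title[Adaptive tests for ergodic diffusions]{A short proof of the limit theorems for adaptive tests in ergodic diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kawai and Uchida studied two-step likelihood ratio, Wald and Rao type tests for an ergodic diffusion observed at high frequency. They showed that the statistics are asymptotically chi-squared under the null hypothesis, diverge under fixed alternatives, and are asymptotically non-central chi-squared under local alternatives. We give a short proof of all three theorems from textbook facts alone. Both quasi log likelihoods are cases of one expression, which splits exactly into an ergodic average and a single noise field. One bound on this field and one central limit theorem then suffice. No earlier result on the estimators is used, and one assumption of the consistency theorem is removed.
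\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be the $d$-dimensional solution of
\[
dX_t=b(X_t,\beta)\,dt+a(X_t,\alpha)\,dW_t,\qquad X_0=x_0,
\]
driven by an $r$-dimensional standard Wiener process $W$. The unknown parameter $\theta=(\alpha,\beta)$ ranges over a compact convex set $\Theta=\Theta_\alpha\times\Theta_\beta\subset\R^{p_1}\times\R^{p_2}$, and its true value $\theta_0=(\alpha_0,\beta_0)$ is an interior point. One observes $x_i:=X_{ih}$ for $0\le i\le n$, where $h=h_n\to0$ and $nh\to\infty$.

Estimation in this setting was developed by Florens-Zmirou \cite{FZ}, Yoshida \cite{Y92} and Kessler \cite{Ke}. The adaptive estimators used below are those of Uchida and Yoshida \cite{UY}. For general frameworks, see Yoshida \cite{Y11,Y21} on quasi-likelihood analysis, and Jacod and S{\o}rensen \cite{JS} and S{\o}rensen \cite{So} on estimating functions. Nguyen \cite{Ng} treats the exact likelihood. Joint tests for $(\alpha,\beta)$ were studied by Kitagawa and Uchida \cite{KiU}. Related tests are due to Nakakita and Uchida \cite{NU} for noisy data and to Nishikawa, Kawai and Uchida \cite{NKU} for processes with jumps.

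Kawai and Uchida \cite{KU} test the two hypotheses
\begin{equation}\label{tests}
H_0^{(1)}:\ \alpha_1=\dots=\alpha_{r_1}=0,\qquad H_0^{(2)}:\ \beta_1=\dots=\beta_{r_2}=0
\end{equation}
separately, with three statistics each. They obtain the null distributions by solving the estimating equations with partitioned information matrices. This step takes as known the consistency of the estimators, the $\sqrt n$ rate for $\alpha$, and the limits of the scores and Hessians. They prove consistency of the tests by identifying the limit of the restricted estimator, under an extra assumption {\bf B1} whose analogue is retained in \cite{NKU}. For local alternatives they verify eight limits by It\^o--Taylor expansions. Each argument is given once for $\alpha$ and once for $\beta$. We know of no other proof of their three theorems.

Here we prove the three theorems together with every fact about the estimators that we need. Up to a term free of the tested parameter, either quasi log likelihood equals
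\[
NK_n(\theta)+\sqrt N\,M_n(\theta),\qquad N=n\ \text{ or }\ N=nh.
\]
The term $K_n$ is an ergodic average and $M_n$ is a normalized sum of residuals. Although the rates differ, the two kinds of residuals obey the same two estimates (Lemma \ref{lem1}). This has four consequences.
\begin{enumerate}
\item One argument serves both parameters.
\item One $C^2$ bound on $M_n$ disposes of the noise in the contrasts, the noise in the Hessians, and the effect of estimating $\alpha$ in the drift step. No rate for that estimator is needed.
\item The only conditional moment of an increment that must be expanded is the mean of the residual. One central limit theorem covers the null and the local alternatives.
\item Under a fixed alternative the restricted estimator need not converge, so {\bf B1} is dropped.
\end{enumerate}

Our contribution is this reduction; the individual devices are known. Contrasts of linear exponential form go back to Wedderburn \cite{We} and Gouri\'eroux, Monfort and Trognon \cite{GMT}, and estimating functions built from increments and their squares are discussed in \cite{So}. One-step estimates and the discretized ergodic theorem are standard, see \cite{Ke}; we prove the versions we use. Sobolev's inequality is used for uniform bounds as in \cite{Y11}. That a merely consistent estimator of the diffusion coefficient suffices for drift estimation appears in Nishiyama \cite{Ni}. The projection argument that replaces the block matrices is classical (Chernoff \cite{Ch}, van der Vaart \cite[Chapter 16]{vdV}), and Geyer \cite{Ge} bases likelihood asymptotics on $C^2$ convergence. The transfer of ergodic limits by contiguity is taken from \cite{KU}.

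Section \ref{sec2} fixes the notation and assumptions, and Section \ref{sec3} states the theorems. Section \ref{sec4} gives an example in which {\bf B1} fails. All proofs are in Section \ref{sec5}.

\section{Notation and assumptions}\label{sec2}

For vectors or matrices of equal size, put $A^{\otimes2}=AA^\top$, $B[A]=\tr(BA^\top)$ and $|A|^2=A[A]$. Let $S=a^{\otimes2}$, $\Delta_i=x_i-x_{i-1}$ and $\F_i=\sigma(x_0,W_s:s\le ih)$. We may suppose $h\le1$. The identity matrix is $E$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. The norm $\|f\|_{C^2(D)}$ is the sum of the suprema over $D$ of the absolute values of $f$ and its derivatives of orders one and two.

The symbol $\rho(x)$ stands for a bound $C(1+|x|^2)^C$. The constant $C$ may change from line to line and may depend on $q$, but not on $n,i,t,x$ or $\theta$. The class $C_\uparrow^{l,m}$ consists of the functions $f(x,\theta)$ whose mixed derivatives, of order at most $l$ in $x$ and at most $m$ in $\theta$, are continuous and bounded by $\rho(x)$. Probabilities refer to $P_{\theta_0}$ unless another parameter is named.

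With $\mu$ the invariant law in {\bf A2} below, define
\begin{align*}
\bar U_1(\alpha)&=-\frac12\int\big\{S^{-1}(x,\alpha)[S(x,\alpha_0)]+\log\det S(x,\alpha)\big\}\,\mu(dx),\\
\bar U_2(\beta)&=-\frac12\int S^{-1}(x,\alpha_0)\big[(b(x,\beta)-b(x,\beta_0))^{\otimes2}\big]\,\mu(dx),
\end{align*}
and put $I_1=-\partial_\alpha^2\bar U_1(\alpha_0)$ and $I_2=-\partial_\beta^2\bar U_2(\beta_0)$. In the notation of \cite{KU}, $-\partial_\alpha^2\bar U_1(\alpha)=I_a(\alpha;\alpha_0)$ and $-\partial_\beta^2\bar U_2(\beta)=I_b((\alpha_0,\beta);\theta_0)$. The assumptions are those of \cite{KU}.
\begin{enumerate}
\item[\bf A1] The coefficients $a$ and $b$ are Lipschitz in $x$, uniformly in $\theta$.
\item[\bf A2] $X$ is ergodic with invariant law $\mu$. We use only that $T^{-1}\int_0^Tf(X_t)\,dt\to\mu(f):=\int f\,d\mu$ in probability as $T\to\infty$, for bounded continuous $f$.
\item[\bf A3] $\inf_{x,\alpha}\det S(x,\alpha)>0$.
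\item[\bf A4] $\sup_t\E|X_t|^q<\infty$ for every $q>0$.
\item[\bf A5] $a,b\in C_\uparrow^{4,3}$.
\item[\bf A6] If $S(\cdot,\alpha)=S(\cdot,\alpha_0)$ $\mu$-a.e., then $\alpha=\alpha_0$. If $b(\cdot,\beta)=b(\cdot,\beta_0)$ $\mu$-a.e., then $\beta=\beta_0$.
\item[\bf A7] $I_1$ and $I_2$ are invertible.
\end{enumerate}

\section{Main results}\label{sec3}

\subsection{Asymptotic distribution under null hypothesis}
The index $j=1$ refers to the test for $\alpha$, and $j=2$ to the test for $\beta$. Write
\[
(\vt,\vt_0,D,N)=(\alpha,\alpha_0,\Theta_\alpha,n)\ \text{ if }j=1,\qquad
(\vt,\vt_0,D,N)=(\beta,\beta_0,\Theta_\beta,nh)\ \text{ if }j=2,
\]
and let $\partial=(\partial_k)_k$ denote the gradient in $\vt$. The null hypothesis is $H_0^{(j)}:\vt\in\tilde D$. Here $\tilde D\ne\emptyset$ is the intersection of $D$ with a translate of a linear subspace $V\subset\R^{p_j}$ of codimension $r_j\ge1$. This includes \eqref{tests}, and also simple hypotheses, for which $V=\{0\}$.

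The quasi log likelihoods are
\begin{align*}
U_n^{(1)}(\alpha)&=-\frac12\sum_{i=1}^n\big\{h^{-1}S^{-1}(x_{i-1},\alpha)[\Delta_i^{\otimes2}]+\log\det S(x_{i-1},\alpha)\big\},\\
U_n^{(2)}(\beta|\alpha)&=-\frac1{2h}\sum_{i=1}^nS^{-1}(x_{i-1},\alpha)\big[(\Delta_i-hb(x_{i-1},\beta))^{\otimes2}\big].
\end{align*}
Let $\hat\alpha_n$ maximize $U_n^{(1)}$ on $\Theta_\alpha$. Put $U_n=U_n^{(1)}$ if $j=1$, and $U_n=U_n^{(2)}(\cdot\,|\hat\alpha_n)$ if $j=2$. Let $\hat\vt_n$ and $\tilde\vt_n$ maximize $U_n$ on $D$ and on $\tilde D$, respectively. All maximizers are taken to be measurable functions of the data. With $\hat I_n=-N^{-1}\partial^2U_n(\hat\vt_n)$, the likelihood ratio, Wald and Rao type statistics are
\begin{gather*}
\Lambda_n^{(j)}=2\{U_n(\hat\vt_n)-U_n(\tilde\vt_n)\},\qquad
W_n^{(j)}=N\hat I_n\big[(\hat\vt_n-\tilde\vt_n)^{\otimes2}\big],\\
R_n^{(j)}=N^{-1}\hat I_n^{-1}\big[\partial U_n(\tilde\vt_n)^{\otimes2}\big].
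\end{gather*}
If $\hat I_n$ is singular, $\hat I_n^{-1}$ is read as $E$.

\begin{theorem}\label{thm1}
Let {\bf A1}--{\bf A7} hold, and let $h\to0$, $nh\to\infty$ and $nh^2\to0$. For $j=1,2$, under $H_0^{(j)}$, each of $\Lambda_n^{(j)}$, $W_n^{(j)}$ and $R_n^{(j)}$ converges in distribution to $\chi^2_{r_j}$.
\end{theorem}

\subsection{Consistency of tests}
Suppose now that $\vt_0\notin\tilde D$. We keep the symbol $\theta_0$ for the true parameter, which is called $\theta_1^*$ in \cite{KU}. As there, the Rao type test uses one more condition.
\begin{enumerate}
\item[\bf B2] The matrix $\partial^2\bar U_j(\vt)$ is invertible for every $\vt\in D$.
\end{enumerate}

\begin{theorem}\label{thm2}
Let {\bf A1}--{\bf A7} hold, and let $h\to0$ and $nh\to\infty$. For $j=1,2$, if $\vt_0\notin\tilde D$, then for every critical value $c$,
\[
P(\Lambda_n^{(j)}\ge c)\to1,\qquad P(W_n^{(j)}\ge c)\to1.
\]
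If {\bf B2} holds as well, then $P(R_n^{(j)}\ge c)\to1$.
\end{theorem}

\begin{remark}\label{rem1}
Theorem 2 of \cite{KU} also assumes {\bf B1}, which says that $\bar U_j$ has a unique, well separated maximizer on $\tilde D$. Our proof does not use it. Moreover, {\bf B2} serves only to show that $\partial\bar U_j$ has no zero on $\tilde D$.
\end{remark}

\subsection{Asymptotic distribution under local alternatives}
Let $\vt_0\in\tilde D$ and fix $u\in\R^{p_j}$. Let $\theta_n$ be obtained from $\theta_0$ by replacing $\vt_0$ with $\vt_0+u/\sqrt N$. It lies in $\Theta$ for large $n$. The contiguity condition of \cite{KU} reads as follows.
\begin{enumerate}
\item[\bf C1] If $A_n\in\sigma(x_0,\dots,x_n)$ and $P_{\theta_0}(A_n)\to0$, then $P_{\theta_n}(A_n)\to0$.
\end{enumerate}

\begin{theorem}\label{thm3}
Add {\bf C1} to the assumptions of Theorem \ref{thm1}. For $j=1,2$, under $P_{\theta_n}$, each of $\Lambda_n^{(j)}$, $W_n^{(j)}$ and $R_n^{(j)}$ converges in distribution to the non-central chi-squared law $\chi^2_{r_j}(\lambda)$, where
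\[
\lambda=\min_{v\in V}\,(u-v)^\top I_j(u-v).
\]
\end{theorem}

Theorem 3 of \cite{KU} is the case $V=\{0\}$, in which the limit is $\chi^2_{p_j}(u^\top I_ju)$.

\section{An example}\label{sec4}

Take the two-dimensional Ornstein--Uhlenbeck model
\[
dX_t=-(X_t-c(\beta))\,dt+\alpha\,dW_t,\qquad c(\beta)=(\beta_1+\beta_2^2,\ \beta_2)^\top,
\]
with $\Theta=[\frac12,2]\times[-2,2]^2$, $\alpha_0=1$ and $\beta_0=(1,0)$. Conditions {\bf A1}--{\bf A7} hold, with $I_1=4$ and $I_2=E$, and
\[
\bar U_2(\beta)=-\tfrac12\{(\beta_1+\beta_2^2-1)^2+\beta_2^2\}.
\]
Consider the false hypothesis $\beta_1=0$. On this line $\bar U_2$ has the two maximizers $\beta_2=\pm1/\sqrt2$, so {\bf B1} fails. The only zero of $\partial\bar U_2$ is $\beta_0$. By Theorem \ref{thm2} and Remark \ref{rem1}, all three tests are nevertheless consistent. For simulations of the tests, see \cite[Section 4]{KU}.

\section{Proofs}\label{sec5}

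Besides It\^o's formula and the Markov property, we use four textbook facts. Let $q\ge2$.
\begin{enumerate}
\item[(T1)] \emph{Moment bound} \cite[Problem 5.3.15]{KS}. Since $a$ and $b$ grow at most linearly, uniformly in $\theta$, the solution started at $x$ satisfies $\|X_t-x\|_q\le\sqrt t\,\rho(x)$ for $t\le1$, under every $P_\theta$.
\item[(T2)] \emph{Burkholder's inequality} (\cite[Theorem 2.10]{HH}, \cite[Theorem 3.3.28]{KS}), combined with Minkowski's. For martingale differences $d_i$ and progressively measurable $f$,
\[
\Big\|\sum_id_i\Big\|_q^2\le C\sum_i\|d_i\|_q^2,\qquad\Big\|\int_0^tf_s\,dW_s\Big\|_q^2\le C\int_0^t\|f_s\|_q^2\,ds.
\]
\item[(T3)] \emph{Sobolev's inequality} on the convex body $\Theta$ \cite[Theorem 4.12]{AF}. If $q>p_1+p_2$ and $f\in C^3(\Theta)$, then
$\|f\|_{C^2(\Theta)}^q\le C\sum_{|\gamma|\le3}\int_\Theta|\partial_\theta^\gamma f|^q\,d\theta$.
\item[(T4)] \emph{Martingale central limit theorem} (\cite[Corollary 3.1 and the remarks after it]{HH}, with the Cram\'er--Wold device). Let $(\xi_i)_{i\le n}$ be an adapted array of square integrable vectors. Suppose that, in probability,
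\[
\frac1{\sqrt n}\sum_i\E[\xi_i|\F_{i-1}]\to c,\quad\frac1n\sum_i\Cov(\xi_i|\F_{i-1})\to\Sigma,\quad\frac1{n^2}\sum_i\E[|\xi_i|^4|\F_{i-1}]\to0,
\]
with $c$ and $\Sigma$ non-random. Then $n^{-1/2}\sum_i\xi_i\to\mathcal N(c,\Sigma)$ in distribution.
\end{enumerate}

We first put the two tests in a common form. Define responses $Y_i$, functions $m,\eta,\psi$ of $(x,\theta)$, and a random variable $G(x,\theta)$ by the following table, in which $Z$ is standard normal in $\R^r$.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccccc}
 &Y_i&m&\eta&\psi&G\\ \hline
j=1&\ h^{-1}\Delta_i^{\otimes2}\ &\ S\ &\ -\frac12S^{-1}\ &\ \frac12\log\det S\ &\ (aZ)^{\otimes2}-S\\
j=2&h^{-1}\Delta_i&b&S^{-1}b&\frac12b^\top S^{-1}b&aZ
\end{array}
\]
By {\bf A3} and {\bf A5}, the functions $m,\eta,\psi$ belong to $C_\uparrow^{4,3}$. Note that $m$ depends on $\theta$ only through $\vt$. In both rows,
\begin{equation}\label{ident}
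\partial_k\psi=\partial_k\eta[m],\qquad\Cov\big(\partial_k\eta[G],\partial_l\eta[G]\big)=\partial_k\eta[\partial_lm].
\end{equation}
For $j=2$ this follows from $\partial_k\eta=S^{-1}\partial_kb$ and $\Cov(G)=S$. For $j=1$ it follows from $\partial_k\eta=\frac12S^{-1}(\partial_kS)S^{-1}$, $\partial_k\psi=\frac12\tr(S^{-1}\partial_kS)$ and the Gaussian formula $\Cov(A[G],B[G])=2\tr(ASBS)$ for symmetric $A,B$. Let $J(x)$ be the covariance matrix in \eqref{ident} at $\theta=\theta_0$.

Up to a term free of $\vt$, we have $U_n^{(j)}=\frac Nn\sum_i\{\eta(x_{i-1},\theta)[Y_i]-\psi(x_{i-1},\theta)\}$. Write $\mu_n(f)=n^{-1}\sum_{i=1}^nf(x_{i-1})$, and set
\begin{align*}
\kappa(x,\theta)&=\eta(x,\theta)[m(x,\theta_0)]-\psi(x,\theta),&K_n(\theta)&=\mu_n(\kappa(\cdot,\theta)),\qquad K(\theta)=\mu(\kappa(\cdot,\theta)),\\
\ep_i(\theta)&=\sqrt{N/n}\,\{Y_i-m(x_{i-1},\theta)\},&M_n(\theta)&=\frac1{\sqrt n}\sum_{i=1}^n\eta(x_{i-1},\theta)[\ep_i(\theta_0)].
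\end{align*}
Then
\begin{equation}\label{split}
U_n^{(j)}=NK_n(\theta)+\sqrt N\,M_n(\theta)+(\text{a term free of }\vt),
\end{equation}
and the first identity in \eqref{ident} gives
\begin{equation}\label{grad}
\partial_k\kappa(x,\theta)=\partial_k\eta(x,\theta)[m(x,\theta_0)-m(x,\theta)].
\end{equation}

The next lemma compares the residual $\ep_i(\theta)$ with $G_i(\theta)$, the value of $G(x_{i-1},\theta)$ at $Z=h^{-1/2}(W_{ih}-W_{(i-1)h})$. Throughout, {\bf A1}--{\bf A7}, $h\to0$ and $nh\to\infty$ are in force.

\begin{lemma}\label{lem1}
For $j=1,2$, every $\theta\in\Theta$ and every $q\ge2$,
\[
\big|\E_\theta[\ep_i(\theta)|\F_{i-1}]\big|\le h\,\rho(x_{i-1}),\qquad
\E_\theta\big[|\ep_i(\theta)-G_i(\theta)|^q\big|\F_{i-1}\big]^{1/q}\le\sqrt h\,\rho(x_{i-1}).
\]
In particular, $\E_\theta[|\ep_i(\theta)|^q|\F_{i-1}]\le\rho(x_{i-1})$.
\end{lemma}

\begin{proof}
By the Markov property, take $i=1$ and an arbitrary starting point $x$. We omit $\theta$ from the notation. By {\bf A1}, (T1) and (T2), the variable
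\[
\Delta_1-a(x)W_h=\int_0^hb(X_t)\,dt+\int_0^h\{a(X_t)-a(x)\}\,dW_t
\]
has $L^q$ norm at most $h\rho(x)$. So $v=h^{-1/2}\Delta_1$ and $w=a(x)Z$ satisfy $\|v-w\|_q\le\sqrt h\,\rho(x)$ for every $q$. Now $\ep_1-G_1$ equals $v^{\otimes2}-w^{\otimes2}$ if $j=1$, and $v-w-\sqrt h\,b(x)$ if $j=2$. Since $|v^{\otimes2}-w^{\otimes2}|\le|v-w|(|v|+|w|)$, the second bound follows by the Cauchy--Schwarz inequality.

For $j=2$, we have $\E\ep_1=h^{-1/2}\int_0^h\E\{b(X_t)-b(x)\}\,dt$, and the first bound follows from {\bf A1} and (T1). For $j=1$, It\^o's formula gives
\[
\E\ep_1=\frac1h\int_0^h\E\varphi(X_t)\,dt,\qquad\varphi(y)=(y-x)b(y)^\top+b(y)(y-x)^\top+S(y)-S(x).
\]
Here $\varphi(x)=0$, and the first two derivatives of $\varphi$ are bounded by $\rho(x)\rho(y)$. It\^o's formula and (T1) therefore give $|\E\varphi(X_t)|\le t\rho(x)$, and the first bound follows again.
\end{proof}

\begin{lemma}\label{lem2}
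(i) The law $\mu$ has moments of all orders. If $f\in C^1(\R^d)$ and $|f|+|\partial_xf|\le\rho$, then $\mu_n(f)\to\mu(f)$ in every $L^q$.

(ii) $\|K_n-K\|_{C^2(\Theta)}=o_P(1)$ and $\|M_n\|_{C^2(\Theta)}=O_P(1+\sqrt n\,h)$.
\end{lemma}

\begin{proof}
(i) Apply {\bf A2} to $\min(|x|^q,c)$, take expectations, and let $c\to\infty$. This gives $\mu(|x|^q)\le\sup_t\E|X_t|^q<\infty$. Truncating $f$ at $\pm c$ changes it by at most $f^2/c$, so by {\bf A4} the convergence in {\bf A2} extends to $f$. By the mean value theorem, (T1) and {\bf A4},
\[
\E\Big|\mu_n(f)-\frac1{nh}\int_0^{nh}f(X_t)\,dt\Big|\le C\sqrt h.
\]
Thus $\mu_n(f)\to\mu(f)$ in probability. By {\bf A4} the sequence is bounded in every $L^q$, so it converges in every $L^q$.

(ii) Let $|\gamma|\le3$ and $q>p_1+p_2$. By (i), $\|\partial_\theta^\gamma(K_n-K)(\theta)\|_q\to0$ for each $\theta$. By {\bf A4}, these norms are bounded uniformly in $n$ and $\theta$. Next, split each summand $\partial_\theta^\gamma\eta(x_{i-1},\theta)[\ep_i(\theta_0)]$ into its conditional mean and a martingale difference. By Lemma \ref{lem1} and {\bf A4}, their $L^q$ norms are at most $Ch$ and $C$, respectively. So (T2) gives $\|\partial_\theta^\gamma M_n(\theta)\|_q\le C(\sqrt n\,h+1)$. Take expectations in (T3) for $M_n$ and for $K_n-K$, using dominated convergence for the latter.
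\end{proof}

We now insert $\hat\alpha_n$ in the drift step. Define functions on $D$ by
\[
\ell_n=K_n+N^{-1/2}M_n,\qquad\ell=K.
\]
For $j=1$ the right sides depend only on $\alpha$. For $j=2$ we evaluate the first at $(\hat\alpha_n,\beta)$ and the second at $(\alpha_0,\beta)$. By \eqref{split}, $U_n-N\ell_n$ does not depend on $\vt$, so $N\ell_n$ may replace $U_n$ in all estimators and statistics. Also $\ell-\bar U_j$ is constant. Put $I=I_j$ and $g_n=\partial M_n(\theta_0)$.

\begin{lemma}\label{lem3}
(i) The only maximizer of $\ell$ is $\vt_0$, and $I=\mu(J)$ is positive definite.

(ii) In probability, $\|\ell_n-\ell\|_{C^2(D)}\to0$, $\hat\vt_n\to\vt_0$ and $\hat I_n\to I$. If $\vt_0\in\tilde D$, then also $\tilde\vt_n\to\vt_0$.

(iii) If $nh^2\to0$, then $\sqrt N\,\partial\ell_n(\vt_0)=g_n+o_P(1)$.
\end{lemma}

\begin{proof}
(i) For $j=2$, the first claim is immediate from {\bf A6}. For $j=1$, it follows from {\bf A6} and
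\[
\bar U_1(\alpha_0)-\bar U_1(\alpha)=\frac12\int\sum_{k=1}^d(s_k-1-\log s_k)\,d\mu,
\]
where the $s_k$ are the eigenvalues of $S^{-1/2}(x,\alpha)S(x,\alpha_0)S^{-1/2}(x,\alpha)$. Differentiating \eqref{grad} at $\theta_0$ and using \eqref{ident} gives $I=\mu(J)$. This is a mean of covariance matrices, and it is invertible by {\bf A7}.

(ii) Since $N\ge nh$, we have $N^{-1/2}(1+\sqrt n\,h)\le(nh)^{-1/2}+\sqrt h\to0$. So $K_n+N^{-1/2}M_n\to K$ in $C^2(\Theta)$ by Lemma \ref{lem2}. For $j=1$ this is the first claim. Any maximizer $\vt'$ of $\ell_n$ over a set containing $\vt_0$ satisfies
\[
\ell(\vt_0)-\ell(\vt')\le2\sup_D|\ell_n-\ell|.
\]
By (i) and compactness, it converges to $\vt_0$. Hence also $\hat I_n=-\partial^2\ell_n(\hat\vt_n)\to I$. In particular, $\hat\alpha_n\to\alpha_0$. Since $K$ and its derivatives up to order two are uniformly continuous on $\Theta$, the first claim now holds for $j=2$. The other claims follow from it as before.

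(iii) By \eqref{grad}, $\partial K_n$ vanishes whenever $\vt=\vt_0$, whatever the other component of $\theta$ is. So $\sqrt N\,\partial\ell_n(\vt_0)$ equals $g_n$ if $j=1$, and $\partial M_n(\hat\alpha_n,\beta_0)$ if $j=2$. The latter differs from $g_n$ by at most $C\|M_n\|_{C^2(\Theta)}|\hat\alpha_n-\alpha_0|=o_P(1)$.
\end{proof}

\begin{lemma}\label{lem4}
Let $nh^2\to0$ and assume {\bf C1}. Then $g_n\to\mathcal N(Iu,I)$ in distribution under $P_{\theta_n}$. In particular, since {\bf C1} is trivial for $u=0$, we have $g_n\to\mathcal N(0,I)$ under $P_{\theta_0}$.
\end{lemma}

\begin{proof}
We have $g_n=n^{-1/2}\sum_i\xi_i$, where $\xi_i$ has components $\partial_k\eta(x_{i-1},\theta_0)[\ep_i(\theta_0)]$. Write
\[
\ep_i(\theta_0)=\ep_i(\theta_n)+n^{-1/2}e_i,\qquad e_i=\sqrt N\,\{m(x_{i-1},\theta_n)-m(x_{i-1},\theta_0)\}.
\]
The shift $e_i$ is $\F_{i-1}$-measurable. By Taylor's formula it is within $N^{-1/2}\rho(x_{i-1})$ of $\sum_lu_l\,\partial_lm(x_{i-1},\theta_0)$. Apply Lemma \ref{lem1} at $\theta_n$ to $\ep_i(\theta_n)$. By {\bf A5}, replacing $G_i(\theta_n)$ with $G_i(\theta_0)$ costs at most $N^{-1/2}\rho(x_{i-1})$ in conditional $L^2$ norm. Put $\delta_n=N^{-1/2}+\sqrt n\,h+\sqrt h$, which tends to zero. The two expressions for $J$ in \eqref{ident} give
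\begin{align*}
\big|\sqrt n\,\E_{\theta_n}[\xi_i|\F_{i-1}]-J(x_{i-1})u\big|&\le\delta_n\,\rho(x_{i-1}),\\
\big|\Cov_{\theta_n}(\xi_i|\F_{i-1})-J(x_{i-1})\big|&\le\delta_n\,\rho(x_{i-1}).
\end{align*}
Moreover, $\E_{\theta_n}[|\xi_i|^4|\F_{i-1}]\le\rho(x_{i-1})$. By Lemma \ref{lem2}(i), $\mu_n(J)\to I$ and $\mu_n(\rho)\to\mu(\rho)$ in $P_{\theta_0}$-probability. By {\bf C1}, the same holds in $P_{\theta_n}$-probability. Averaging the three bounds over $i$ verifies (T4) with $c=Iu$ and $\Sigma=I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Use the coordinate $z=\sqrt N\,I^{1/2}(\vt-\vt_0)$, and put $L_n(z)=N\ell_n(\vt)$. Let $\hat z$ and $\tilde z$ correspond to $\hat\vt_n$ and $\tilde\vt_n$. By Lemma \ref{lem3}(ii) and the convexity of $D$,
\begin{equation}\label{hess}
\nabla^2L_n=-E+o_P(1)\quad\text{uniformly on the triangle with vertices }0,\ \hat z,\ \tilde z.
\end{equation}
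Put $\zeta_n=I^{-1/2}g_n$. By Lemma \ref{lem4}, $\zeta_n\to\mathcal N(0,E)$ in distribution. By Lemma \ref{lem3}(iii), $\nabla L_n(0)=\zeta_n+o_P(1)$. Therefore
\begin{equation}\label{lin}
\nabla L_n(z)=\zeta_n-z+(1+|z|)\,o_P(1)\qquad\text{for }z=\hat z\text{ and }z=\tilde z.
\end{equation}
Let $\Pi$ be the orthogonal projection onto $I^{1/2}V$, so that $\Pi\tilde z=\tilde z$, and let $Q=E-\Pi$. With probability tending to one, both estimators are interior points of $D$. Then $\nabla L_n(\hat z)=0$ and $\Pi\nabla L_n(\tilde z)=0$. Inserting these equations in \eqref{lin} shows first that $\hat z$ and $\tilde z$ are $O_P(1)$, and then that $\hat z=\zeta_n+o_P(1)$ and $\tilde z=\Pi\zeta_n+o_P(1)$. Hence
\[
\hat z-\tilde z=Q\zeta_n+o_P(1),\qquad\nabla L_n(\tilde z)=Q\zeta_n+o_P(1).
\]
Let $\Gamma_n=-\nabla^2L_n(\hat z)=E+o_P(1)$. Whenever $\Gamma_n$ is invertible, the statistics are
\[
\Lambda_n^{(j)}=2\{L_n(\hat z)-L_n(\tilde z)\},\quad W_n^{(j)}=\Gamma_n[(\hat z-\tilde z)^{\otimes2}],\quad R_n^{(j)}=\Gamma_n^{-1}[\nabla L_n(\tilde z)^{\otimes2}].
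\]
Expand the first about the critical point $\hat z$ and use \eqref{hess}. We find that each of the three statistics, say $T_n$, satisfies
\begin{equation}\label{final}
T_n=|Q\zeta_n|^2+o_P(1).
\end{equation}
Since $Q$ is an orthogonal projection of rank $r_j$, the limit law is $\chi^2_{r_j}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By Lemma \ref{lem3}(ii), which does not require $nh^2\to0$, each statistic satisfies $T_n/N=F(\tilde\vt_n)+o_P(1)$. For $\Lambda_n^{(j)}$, $W_n^{(j)}$ and $R_n^{(j)}$, the function $F(\vt)$ is, respectively,
\[
2\{\ell(\vt_0)-\ell(\vt)\},\qquad I[(\vt_0-\vt)^{\otimes2}],\qquad I^{-1}[\partial\ell(\vt)^{\otimes2}].
\]
Since $F$ is continuous, $\tilde D$ is compact and $N\to\infty$, it suffices to show that $F>0$ on $\tilde D$. In the first two cases this is Lemma \ref{lem3}(i), because $\vt_0\notin\tilde D$.

In the third case, the least eigenvalue of $-\partial^2\ell$ is continuous on the connected set $D$. It is positive at $\vt_0$, and it never vanishes by {\bf B2}. So $\ell$ is strictly concave, and $\vt_0$ is the only zero of $\partial\ell$.
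\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Both $T_n$ and $\zeta_n$ are functions of the observations, so by {\bf C1} relation \eqref{final} also holds under $P_{\theta_n}$. There $\zeta_n\to\mathcal N(I^{1/2}u,E)$ in distribution, by Lemma \ref{lem4}. Hence $T_n$ converges in distribution to $\chi^2_{r_j}(|QI^{1/2}u|^2)$. Finally, $|QI^{1/2}u|^2$ is the squared distance from $I^{1/2}u$ to $I^{1/2}V$, which equals $\lambda$.
\end{proof}

\end{document}
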